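\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{An asymptotically order-optimal matrix-free composite-step algorithm for optimization with regular equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential cubic regularization method $\mathrm{SSARC_qK}$ (Pei et al., arXiv:2503.11254) uses the Hessian only through products, but it needs a null-space basis of the Jacobian and has no complexity bound. We determine the worst-case cost of equality constrained optimization when both matrices are available only through products. We assume a nearly feasible start, an objective with bounded gradient and optimality gap $\Delta$, and smooth constraints whose Jacobian has uniformly full row rank and condition number at most $\chi$. At fixed least-squares multipliers, the Hessian of the Lagrangian is bounded by $L_1$ and is $L_2$-Lipschitz. Given these constants, and for all sufficiently small $\eps$, a deterministic composite-step algorithm finds an $\eps$-KKT point with $O(\Delta L_2^{1/2}\eps^{-3/2})$ evaluations, $O(\Delta L_1^{1/2}L_2^{1/4}\eps^{-7/4})$ Hessian products and $O(\chi\Delta L_1^{1/2}L_2^{1/4}\eps^{-7/4})$ Jacobian products. The hidden constants are absolute, so the curvature of the constraints affects only how small $\eps$ must be. For $\chi\ge3$ we prove matching lower bounds for randomized algorithms with dimension-independent cost, where the second bound counts evaluations and Hessian products together. If the third derivatives are also bounded and Lipschitz, the exponents drop to $4/3$ and $5/3$ up to logarithms, although no third derivative is computed.
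\end{abstract}

\section{Introduction}\label{sec1}

Adaptive regularization with cubics (ARC) is valued in nonconvex optimization for its worst-case guarantee. Without constraints, it brings the gradient below $\eps$ in $O(\eps^{-3/2})$ evaluations \cite{NP,CGT}, which is optimal when the Hessian is Lipschitz \cite{CDHS}. On large problems most of the work lies in the subproblems, so matrix-vector products must be counted as well. The benchmark for this count is $\eps^{-7/4}$, the optimal order for methods that use gradients only \cite{Guilty,LiLin,Zhang}.

Dussault et al.\ \cite{DMO} made ARC scalable by solving shifted systems on a geometric grid of shifts. Pei et al.\ \cite{Pei} extended this to equality constraints by splitting each step into a vertical and a horizontal part. Their method $\mathrm{SSARC_qK}$ converges globally, but it needs an exact vertical step and an orthonormal null-space basis at every iteration. They leave a matrix-free version and a complexity analysis as open problems.

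Parts of these problems have been studied. The matrix-free methods in \cite{BCN,HR} come with global convergence results. Dimou and O'Neill \cite{DO} prove an $O(\eps^{-3/2})$ iteration bound for a sequential cubic method, and \cite{Pei26} obtains this order under a structural hypothesis. The Newton-CG augmented Lagrangian method of He et al.\ \cite{HLP} reaches a second-order point in $\widetilde O(\eps^{-7/2}\min\{n,\eps^{-3/4}\})$ operations. On manifolds, the orders $\eps^{-3/2}$ and, up to logarithms, $\eps^{-7/4}$ are known \cite{ABBC,CB}. Those two results take the geometric operations as exact. They also involve the Lipschitz constant of the Hessian along the manifold, which for constraints of curvature $K$ can be of order $L_2+L_1K$. For strongly convex objectives and linear constraints, Salim et al.\ \cite{Salim} found the optimal numbers of gradients and Jacobian products.

In this paper we settle the corresponding question for nonconvex objectives and nonlinear constraints. Under Assumptions (A1)--(A4) below (a nearly feasible start, a uniformly regular Jacobian and smoothness, with known constants), and for sufficiently small $\eps$, our algorithm uses
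\begin{equation}\label{three}
O\Big(\frac{\Delta L_2^{1/2}}{\eps^{3/2}}\Big),\qquad
O\Big(\frac{\Delta L_1^{1/2}L_2^{1/4}}{\eps^{7/4}}\Big),\qquad
O\Big(\chi\,\frac{\Delta L_1^{1/2}L_2^{1/4}}{\eps^{7/4}}\Big)
\end{equation}
evaluations, Hessian products and Jacobian products, respectively. The bounds contain neither $K$ nor a logarithm, and the first two are the unconstrained bounds. For $\chi\geq3$, no algorithm with dimension-independent cost improves the order of the first, of the sum of the first two, or of the third, even when the constraints are linear.

The upper bound rests on two ideas. The first concerns the horizontal step. It can be computed from vertical steps of \emph{fixed} relative accuracy, for any indefinite Hessian, if these steps correct the running sum of the inner iterates. This adds error feedback, as in sigma-delta quantization \cite{DD}, to momentum with averaging, as in \cite{LiLin,MT}. The second concerns curvature, which to leading order adds a cubic \emph{form} to the reduced objective. Either a short sweep through increasing shifts removes its effect, or a suitable choice of signs turns it into a large decrease. Increasing regularization was used in \cite{AZ}, and the oddness of cubic terms was exploited along lines in \cite{Guilty}.

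Section~\ref{sec2} develops the algorithm, and Section~\ref{sec3} proves \eqref{three}. The lower bounds are in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

Norms are Euclidean for vectors and induced for linear and multilinear maps. From now on, the constants in $O(\cdot)$ are absolute.

\section{Development of the algorithm}\label{sec2}

We study the problem
\begin{equation}\label{NLP}
\underset{x\in\R^n}{\rm minimize}\ \ f(x)\qquad\text{subject to}\ \ c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^p$ twice continuously differentiable. Let $g$ be the gradient of $f$, $J$ the Jacobian of $c$, and $L(x,s):=f(x)-s^Tc(x)$. We call $x$ an \emph{$\eps$-KKT point} if $\|c(x)\|\le\eps$ and $\|\nabla_xL(x,s)\|\le\eps$ for some $s$. This is the stopping test of \cite{Pei}.

An \emph{evaluation} at $x$ returns $f(x)$, $c(x)$ and $g(x)$. At an evaluated point, a \emph{Hessian product} returns $\nabla_{xx}L(x,s)u$ and a \emph{Jacobian product} returns $J(x)u$ or $J(x)^Ts$, for chosen $u$ and $s$. Arithmetic is exact.

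The algorithm is given the bounds $L_1,L_2$ on the Hessian of the Lagrangian and an interval $[\sigma,\chi\sigma]$ containing the singular values of $J$; see Section~\ref{sec3}. Put $r:=(\eps/L_2)^{1/2}$, and replace $f(x)$ and $c(x)$ by $f(rx)/(\eps r)$ and $c(rx)/(\sigma r)$. Then $L_2$, $\sigma$ and the gradient tolerance all become $1$, while $L_1$ becomes
\[
\kappa:=L_1/\sqrt{L_2\eps}.
\]
We describe the algorithm in these units. It uses two small absolute constants $\eta,\tau$, together with
\[
R:=\log\kappa,\qquad \theta:=\kappa^{-9}.
\]

Fix an iterate $x$. Write $J:=J(x)$ and $J^+:=J^T(JJ^T)^{-1}$, and let $\cN$ be the null space of $J$. Let $P$ be the orthogonal projector onto $\cN$, and $Q:=I-P$. We compute $s$ within $\theta$ of the least-squares multiplier $s_*(x):=(J^+)^Tg(x)$, and set
\[
B:=\nabla_{xx}L(x,s),\qquad H:=PBP.
\]

A \emph{vertical step of accuracy $\eta$} for $a\in\R^p$ is a vector $V_\eta(a)$ such that
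\begin{equation}\label{V}
V_\eta(a)\in\cN^\perp,\qquad \|V_\eta(a)-J^+a\|\le\eta\|J^+a\|.
\end{equation}
By the standard energy-norm estimate, conjugate gradients applied to $JJ^Tt=a$ give such a step $J^Tt$ with $O(\chi\log(2/\eta))$ Jacobian products.

The \emph{horizontal step} is computed by Algorithm~\ref{Alg1} for the model $b^TPh+\frac12h^THh$. The shift $\lambda$ acts through the number of iterations, and $\rho$ bounds the length of the step. We write $Du_k:=u_k-u_{k-1}$, and all sequences vanish at negative indices.

\begin{algorithm}[ht]
\caption{Horizontal step for a vector $b$, a shift $\lambda\in(0,\kappa]$ and a radius $\rho>0$}\label{Alg1}
\begin{algorithmic}[1]
\State $N=\lceil\sqrt{\kappa/\lambda}\,\rceil$.
\For{$k=0,\dots,N-1$}
\State $y_k=2u_{k-1}-u_{k-2}$, \ $\tilde u_k=y_k-(By_k+b)/(4\kappa)$, \ $\tilde v_k=2v_{k-1}-v_{k-2}$.
\State $v_k=\tilde v_k+V_\eta\big(J(u_0+\dots+u_{k-1}+\tilde u_k-\tilde v_k)\big)$, \ $u_k=\tilde u_k-v_k$.
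\State $\pi_k=\big(\|Du_k\|^2+\sum_{i\le k}\|D^2u_i\|^2\big)^{1/2}$.
\State If $\pi_k>\rho/N$, \textbf{return} $h=\rho u_k/(N\pi_k)$.
\EndFor
\State \textbf{return} $h=(y_0+\dots+y_{N-1})/N$.
\end{algorithmic}
\end{algorithm}

Every trial point is brought back to the level set of $c$, so no penalty function is needed. For $\|d\|\le R$, let $z(d)$ be the point of $x+Pd+\cN^\perp$ near $x$ with $c(z(d))=c(x)$. Define the reduced objective
\[
F(d):=f(z(d)).
\]
The algorithm works with computed quantities $\hat z(d)$, $\hat s(d)$, $\hat g(d):=\nabla_xL(\hat z(d),\hat s(d))$ and $\hat H(d)$ for which
\begin{equation}\label{acc}
|f(\hat z(d))-F(d)|,\quad \|c(\hat z(d))-c(x)\|,\quad \|\hat g(d)-\nabla F(d)\|,\quad \|\hat H(d)-Hd\|\ \le\ \theta .
\end{equation}
Lemma~\ref{lemacc} describes how they are obtained. The complete method is Algorithm~\ref{Alg2}.

\begin{algorithm}[ht]
\caption{Matrix-free composite-step algorithm for \eqref{NLP}}\label{Alg2}
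\begin{algorithmic}[1]
\State Set $x=x_0$.
\State Compute the multiplier $s$ at $x$. Set $d_0=0$ and $b_0=\hat g(0)$.
\For{$j=0,\dots,j_*:=\lfloor\log_4\kappa\rfloor$}
\State $\lambda_j=4^j$, \ $\rho_j=8^{-j}\tau$, \ $E_j=\lambda_j\rho_j^2$.
\State Compute $h_j$ by Algorithm~\ref{Alg1} with input $(b_j,\lambda_j,\rho_j)$.
\State $n_j=\max\{E_j,\,h_j^T\hat H(h_j)\}^{1/2}$, \ $w_j=h_j/n_j$.
\State $\mathcal T_j=\{\pm2^j\tau^2w_j,\ \pm2^{j+1}\tau^2w_j\}\cup\{\frac R3(\pm w_i\pm w_{j-1}\pm w_j):0\le i<j\}$.
\State If $f(\hat z(d))\le f(x)-\tau^5(j+1)^2$ for some $d\in\mathcal T_j$, set $x=\hat z(d)$ and go to line 2.
\State $d_{j+1}=d_j+h_j$. If $\|\hat g(d_{j+1})\|\le1$, \textbf{return} $\hat z(d_{j+1})$ and $\hat s(d_{j+1})$.
\State $b_{j+1}=\hat g(d_{j+1})-\hat g(d_j)-\hat H(h_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The signs in line 7 are independent. An \emph{iteration} starts at line 2, and each pass through the loop is a \emph{stage}. Stage $0$ treats the usual quadratic model. Each later stage uses the next shift to treat the part of the gradient that the model failed to predict. Lemma~\ref{lemsweep} shows that the loop is always left through line 8 or line 9.

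\section{Worst-case complexity}\label{sec3}

In this section we prove \eqref{three}. The assumptions are stated in the original units, on the set
\[
\cS:=\{x:\ \|c(x)\|\le\eps,\ f(x)\le f(x_0)\}.
\]

\noindent{\bf(A1)} $\|c(x_0)\|\le\eps/2$. On $\cS$, $f(x)\ge f(x_0)-\Delta$ and $\|g(x)\|\le G$.

\medskip\noindent{\bf(A2)} On $\cS$, all $p$ singular values of $J(x)$ lie in $[\sigma,\chi\sigma]$, where $\sigma>0$.

\medskip\noindent{\bf(A3)} For $x\in\cS$, the matrix $B_*:=\nabla_{xx}L(x,s_*(x))$ has norm at most $L_1$, and $z\mapsto\nabla_{xx}L(z,s_*(x))$ is $L_2$-Lipschitz.

\medskip\noindent{\bf(A4)} The second derivative $c''$ has norm at most $\sigma K$ and is $\sigma K^2$-Lipschitz.

\medskip
The multiplier in (A3) is held fixed as $z$ varies. We use the Lipschitz condition there only in the following weaker form. For each $x\in\cS$ there is a symmetric trilinear form $\Gamma_0$ with $\|\Gamma_0\|\le L_1K$ such that, for all $z$,
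\begin{equation}\label{weak}
\|\nabla_{xx}L(z,s_*(x))-B_*-\Gamma_0[z-x]\|\le L_2\|z-x\|+L_1K^2\|z-x\|^2 .
\end{equation}
Under (A3) one takes $\Gamma_0=0$.

After the scaling of Section~\ref{sec2}, the constants $\Delta,G,K$ and the feasibility tolerance become
\[
\bar\Delta:=\Delta L_2^{1/2}\eps^{-3/2},\qquad \bar G:=G/\eps,\qquad \bar K:=K\sqrt{\eps/L_2},\qquad \bar\eps:=\sqrt{L_2\eps}/\sigma .
\]
We require $\eps$ to be so small that
\begin{equation}\label{small}
\kappa\ge\kappa_0,\qquad \kappa\bar K^2R\le1,\qquad R^2\le\bar\Delta,\qquad \max\{\bar\Delta,\bar G,\chi,1/\bar\eps\}\le\kappa^4,
\end{equation}
where $\kappa_0$ is a large absolute constant. For fixed problem constants, $\bar\Delta$, $\bar G$, $1/\bar\eps$ and $\bar K$ are proportional to $\kappa^3$, $\kappa^2$, $\kappa$ and $1/\kappa$. Hence \eqref{small} holds for all $\eps$ below a threshold that does not depend on $n$ or $p$.

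We choose $\eta$ first, then $\tau$, then $\kappa_0$. In the proofs of the lemmas, the constants in $O(\cdot)$ do not depend on the parameter being chosen. All proofs in this section use the scaled units. In particular, $\|J^+\|\le1$, and $\bar KR\le(R/\kappa)^{1/2}$ is small.

\subsection{Preliminary results}

The first lemma shows that Algorithm~\ref{Alg1} either decreases the model or nearly makes it stationary. It needs no definiteness, even on $\cN$.

\begin{lemma}\label{lemhor}
There are absolute constants $\eta,\alpha\in(0,1)$ with the following property. If $\|B\|\le2\kappa$ and $\|Qb\|\le\lambda\rho$, then the output of Algorithm~\ref{Alg1} satisfies $\|h\|\le\rho$ and at least one of
\begin{align}
\tfrac12h^THh-|b^TPh|&\le-\alpha\lambda\rho^2,\label{dec}\\
\|Pb+Hh\|&\le\lambda\rho/\alpha.\label{sol}
\end{align}
The algorithm uses $O(\sqrt{\kappa/\lambda})$ Hessian products and $O(\chi\sqrt{\kappa/\lambda})$ Jacobian products.
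\end{lemma}

\begin{proof}
Put $A:=B/(4\kappa)$ and $\beta:=b/(4\kappa)$. Then $\|A\|\le\frac12$, and $\|Q\beta\|\le\rho/N$ because $N\le2\sqrt{\kappa/\lambda}$. Let $l$ be the last index computed and $\pi:=\max\{\pi_l,\rho/N\}$. For a sequence $a$, write $\|a\|_2^2:=\sum_{k\le l}\|a_k\|^2$. The symbol $o_k$ denotes any sequence with $\|o\|_2=O(\eta\pi)$.

We first bound the errors of the vertical steps. Let $e_k:=Q(u_0+\dots+u_k)$. In line 4 the computed vertical step is $D^2v_k$, and the exact one is $e_k+D^2v_k$. For $\eta\le\frac12$, \eqref{V} therefore gives $\|e_k\|\le2\eta\|D^2v_k\|$. Moreover,
\[
v_k=Q(\tilde u_k-u_k)=-Q(D^2u_k+Ay_k+\beta)\qquad(k\ge0).
\]
Taking second differences yields $\|D^2v\|_2\le(4+\frac32)\|D^2u\|_2+2\|Q\beta\|$. Hence $\|e\|_2=O(\eta\pi)$.

Next define
\[
q(u):=\beta^TPu+\tfrac12u^TPAPu,\qquad \gamma_k:=\nabla q(y_k),\qquad U_k:=-(\gamma_0+\dots+\gamma_k).
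\]
We have $Qu_k=De_k$ and $PD^2u_k=-P(Ay_k+\beta)=-\gamma_k-PA\,D(2e_{k-1}-e_{k-2})$. Summing the last identity shows that $PDu_k=U_k+o_k$. Consequently,
\begin{equation}\label{dyn}
Du_k=U_k+o_k,\qquad D^2u_k=-\gamma_k+o_k,\qquad y_{k+1}-y_k=U_k-\gamma_k+o_k .
\end{equation}
In particular $\|U_l\|$ and $\|\gamma\|_2$ are $O(\pi)$, and
\begin{equation}\label{proxy}
\pi_l^2=\|U_l\|^2+\|\gamma\|_2^2+O(\eta\pi^2).
\end{equation}

For $0\le k<l$ let $S_k:=\gamma_k+\gamma_{k+1}=U_{k-1}-U_{k+1}$. Since $q$ is quadratic,
\[
q(y_{k+1})-q(y_k)=\tfrac12S_k^T(U_k-\gamma_k+o_k).
\]
The terms $S_k^TU_k$ telescope, and $2S_k^T\gamma_k=\|S_k\|^2+\|\gamma_k\|^2-\|\gamma_{k+1}\|^2$. As $y_0=0$, we obtain
\[
q(y_l)=-\tfrac12U_{l-1}^TU_l-\tfrac14\sum_{k<l}\|S_k\|^2-\tfrac14\|\gamma_0\|^2+\tfrac14\|\gamma_l\|^2+O(\eta\pi^2).
\]
Here $-2U_{l-1}^TU_l\le\|\gamma_l\|^2-\|U_l\|^2$. Also $u_l=y_l-\gamma_l+o_l$, so $q(u_l)\le q(y_l)-\frac34\|\gamma_l\|^2+O(\eta\pi^2)$. Thus
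\begin{equation}\label{energy}
q(u_l)\le-\tfrac14\big(\|U_l\|^2+\Sigma^2\big)+O(\eta\pi^2),\qquad
\Sigma^2:=\|\gamma_0\|^2+\|\gamma_l\|^2+\sum_{k<l}\|S_k\|^2 .
\end{equation}
For $0<k<l$, \eqref{dyn} gives
\[
S_k+S_{k-1}=4\gamma_k+PAP(y_{k+1}-2y_k+y_{k-1})=4\gamma_k+PAP(\gamma_{k-1}-2\gamma_k)+o_k .
\]
It follows that $4\|\gamma\|_2\le\frac32\|\gamma\|_2+O(\Sigma+\eta\pi)$. With \eqref{proxy} and \eqref{energy}, this yields $q(u_l)\le-2\alpha_0\pi_l^2+O(\eta\pi^2)$ for an absolute $\alpha_0>0$. Fix $\eta$ so that the last term is at most $\alpha_0\pi^2$.

Suppose that the algorithm returns in line 6. Then $\pi=\pi_l\ge\pi_k$ for all $k\le l$, so $\|u_l\|\le N\pi_l$ and $\|h\|\le\rho$. With $t:=\rho/(N\pi_l)<1$,
\[
\tfrac12h^THh-|b^TPh|\le4\kappa t^2q(u_l)\le-4\alpha_0\kappa\rho^2/N^2\le-\alpha_0\lambda\rho^2 .
\]
Otherwise $\pi=\rho/N$ and $\|y_k\|\le(k+1)\pi$, so again $\|h\|\le\rho$. In this case
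\[
\|Pb+Hh\|=4\kappa\|U_{N-1}\|/N=O(\kappa\rho/N^2)=O(\lambda\rho).
\]
So \eqref{dec} or \eqref{sol} holds for a small absolute $\alpha$. The cost follows from \eqref{V}, since $\eta$ is fixed.
\end{proof}

We now describe the reduced objective. The curvature of the constraints enters through a cubic form that may be large, while the remainder is free of it.

\begin{lemma}\label{lemred}
Let (A1)--(A4) and \eqref{small} hold, and let $x\in\cS$. Then $F$ is well defined and twice continuously differentiable for $\|d\|\le R$. There is a symmetric trilinear form $\Gamma$, depending only on the projections of its arguments onto $\cN$, such that $\|\Gamma\|\le4\sqrt\kappa$ and
\begin{equation}\label{hess}
\nabla^2F(d)=H+\Gamma[d]+O(\|d\|+\theta).
\end{equation}
Consequently, if $\|d\|\le t$ and $\theta\le t\le R$, then
\begin{equation}\label{taylor}
F(d)=F(0)+\nabla F(0)^Td+\tfrac12d^THd+\tfrac16\Gamma[d,d,d]+O(t^3).
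\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider $d\in\cN$. Write $s_*:=s_*(x)$ and $c'':=c''(x)$. By \eqref{weak} and \eqref{small},
\begin{equation}\label{local}
\nabla_{xx}L(z,s_*)=B_*+\Gamma_0[z-x]+O(\|z-x\|)\qquad\text{for }\|z-x\|\le5R,
\end{equation}
where $\|B_*\|\le\kappa$ and $\|\Gamma_0\|\le\kappa\bar K$.

On $\{v\in\cN^\perp:\|v\|\le R\}$, the map $v\mapsto v-J^+(c(x+d+v)-c(x))$ has Lipschitz constant at most $2\bar KR$. Its value at $0$ has norm at most $\bar K\|d\|^2/2$. It therefore has a unique fixed point $v(d)$, and $\|v(d)\|\le\bar K\|d\|^2$. This defines $z=z(d)=x+d+v(d)$, which is twice continuously differentiable by the implicit function theorem. Let $W:=I+v'(d)$, acting on $\cN$. From $J(z)W=0$ we get
\begin{equation}\label{W}
v'(d)=-J^+(J(z)-J)W=-J^+c''[d]+O(\bar K^2\|d\|^2).
\end{equation}

There is a unique multiplier $s(d)$ with $\nabla_xL(z,s(d))\in\cN$. Indeed, for $\delta:=s(d)-s_*$ this condition reads
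\[
\delta=(J^+)^T\nabla_xL(z,s_*)-(J^+)^T(J(z)-J)^T\delta ,
\]
and $\|J(z)-J\|\le2\bar K\|d\|$ is small. Since $(J^+)^T\nabla_xL(x,s_*)=0$, integrating \eqref{local} gives
\[
\delta=(J^+)^TB_*d+O\big((\kappa\bar K+1)\|d\|^2\big)=O(\kappa\|d\|).
\]
Using \eqref{local} again, together with $\kappa\bar K^2\|d\|\le1$, we find
\begin{equation}\label{Bz}
\nabla_{xx}L(z,s(d))=B_*+\Gamma_0[d]-\langle B_*d,J^+c''[\cdot,\cdot]\rangle+O(\|d\|).
\end{equation}

For any fixed multiplier, $F$ differs from $L(z(\cdot),s)$ by a constant. Take $s=s(d)$ and note that $v'$ and $v''$ have values in $\cN^\perp$. Then
\begin{equation}\label{gradF}
\nabla F(d)=\nabla_xL(z,s(d)),\qquad \nabla^2F(d)=W^T\nabla_{xx}L(z,s(d))W .
\end{equation}
Substituting \eqref{W} and \eqref{Bz}, and using $\|B-B_*\|\le\bar K\theta\le\theta$, proves \eqref{hess} with
\[
\Gamma[d,u,w]:=\Gamma_0[d,u,w]-\langle B_*d,J^+c''[u,w]\rangle-\langle B_*u,J^+c''[d,w]\rangle-\langle B_*w,J^+c''[d,u]\rangle
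\]
for $d,u,w\in\cN$. This form is symmetric, and $\|\Gamma\|\le4\kappa\bar K\le4\sqrt\kappa$. Integrating \eqref{hess} twice gives \eqref{taylor}.
\end{proof}

The form $\Gamma$ is present even for quadratic data. In the original units, $f=L_1x_1x_2$ and $c=x_2-Kx_1^2/2$ give $F(d)=L_1Kd_1^3/2$ at the origin.

The next lemma bounds the cost of the accurate operations.

\begin{lemma}\label{lemacc}
Under the hypotheses of Lemma~\ref{lemred}, the multiplier $s$ and, for each $\|d\|\le R$, the quantities in \eqref{acc} can be computed with $O(1)$ evaluations, $O(1)$ Hessian products and $O(\chi\log\kappa)$ Jacobian products.
\end{lemma}

\begin{proof}
Use vertical steps $V:=V_{\eta'}$ with $\eta':=\kappa^{-30}$. Each costs $O(\chi\log\kappa)$ Jacobian products. If $V(Jw)=J^Tt$, then $w-V(Jw)$ and $t$ approximate $Pw$ and $(J^+)^Tw$ within $\eta'\|w\|$. This gives $s$ and $\hat H(d)$.

To find $\hat z(d)$, start from $z=x+d$ and repeat $z\leftarrow z-V(c(z)-c(x))$. The error $z-z(d)$ lies in $\cN^\perp$ and initially has norm at most $2R$. Each step multiplies its norm by at most $O(\bar KR+\eta')\le\kappa^{-1/3}$. After a bounded number of steps it is below $\kappa^{-20}$. Within distance $5R$ of $x$, both $g$ and $J$ are $O(\kappa^4)$, by \eqref{small} and \eqref{local}. The first two bounds in \eqref{acc} follow.

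Finally, start from $\hat s=s$ and repeatedly add the approximation of $(J^+)^T\nabla_xL(\hat z,\hat s)$. By \eqref{gradF},
\[
\nabla_xL(\hat z,\hat s)=\nabla F(d)-J(\hat z)^T(\hat s-s(d))+O(\kappa^{-19}),
\]
and $(J^+)^T\nabla F(d)=0$. Each step therefore multiplies $\|\hat s-s(d)\|$ by at most $\kappa^{-1/3}$ and adds $O(\kappa^{-19})$. The initial error is $O(\kappa R)$, so a bounded number of steps gives $\|\hat g(d)-\nabla F(d)\|=O(\kappa^{-15})$.
\end{proof}

\subsection{Feasibility}

By \eqref{acc}, each $b_j$ is within $3\theta$ of $\cN$. Since $\rho_j\ge\tau\kappa^{-3/2}$, Lemma~\ref{lemhor} applies at every stage of an iteration that starts in $\cS$. It gives
\begin{equation}\label{sizes}
\|h_j\|\le\rho_j,\qquad \|d_j\|\le2\tau,\qquad n_j\ge E_j^{1/2}=4^{-j}\tau,\qquad \|w_j\|\le2^{-j},\qquad w_j^THw_j\le2 .
\end{equation}
In particular, all arguments of $\hat z$ have norm at most $R$.

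\begin{theorem}\label{thmfeas}
Let (A1)--(A4) and \eqref{small} hold. Then all iterates of Algorithm~\ref{Alg2} lie in $\cS$, at most $\bar\Delta/\tau^5$ steps are accepted, and any returned point meets the feasibility tolerance.
\end{theorem}

\begin{proof}
Suppose that the iterates $x_0,\dots,x_k$ lie in $\cS$. Each accepted step lowers $f$ by at least $\tau^5$, so $k\le\bar\Delta/\tau^5$. By \eqref{acc} and \eqref{small}, every point $\hat z(d)$ computed from $x_k$ satisfies
\[
\|c(\hat z(d))\|\le\bar\eps/2+(k+1)\theta\le\bar\eps/2+(\kappa^4\tau^{-5}+1)\kappa^{-9}\le\bar\eps .
\]
If such a point is accepted, it also lowers $f$, so it lies in $\cS$. The theorem follows by induction.
\end{proof}

\subsection{Optimality}

The main step is to show that the cubic form cannot stall an iteration.

\begin{lemma}\label{lemsweep}
Let (A1)--(A4) and \eqref{small} hold. If the absolute constant $\tau$ is small enough, every iteration of Algorithm~\ref{Alg2} ends in line 8 or line 9.
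\end{lemma}

\begin{proof}
Suppose that an iteration completes all its stages without ending. Call stage $j$ \emph{solved} if $h_j$ satisfies \eqref{sol} and $n_j^2\le5E_j/\alpha$. For $j\ge1$, integrating \eqref{hess} from $d_{j-1}$ to $d_j$ and using \eqref{acc} gives
\begin{equation}\label{bj}
b_j=\Gamma\big[d_{j-1}+\tfrac12h_{j-1},\,h_{j-1},\,\cdot\,\big]+O(\tau\rho_{j-1}).
\end{equation}

Assume first that all stages are solved. Line 10 telescopes to
\[
\hat g(d_{j_*+1})=\sum_{j=0}^{j_*}\big(b_j+\hat H(h_j)\big)+b_{j_*+1}.
\]
The sum is $O(\tau)$, because $\lambda_j\rho_j=2^{-j}\tau$. The last term is $O(\sqrt\kappa\,\tau\rho_{j_*})=O(1/\kappa)$ by \eqref{bj}. The test in line 9 is then met, which is a contradiction.

Now let $j$ be the first stage that is not solved. Then \eqref{dec} holds for $h_j$. This is clear from Lemma~\ref{lemhor} if \eqref{sol} fails. If \eqref{sol} holds and $n_j^2>5E_j/\alpha$, then $h_j^THh_j\ge4E_j/\alpha$ and $|b_j^TPh_j|\ge h_j^THh_j-E_j/\alpha$, which again gives \eqref{dec}.

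We claim that some $d\in\mathcal T_j$ satisfies
\begin{equation}\label{goal}
F(d)\le F(0)-2\tau^5(j+1)^2 .
\end{equation}
By \eqref{acc}, line 8 then accepts a step, which is again a contradiction. We distinguish three cases.

\emph{Case 1: $h_j^THh_j\le-\alpha E_j$.} Here $n_j^2=E_j$, and $u:=2^jw_j$ satisfies $\|u\|\le1$ and $u^THu\le-\alpha4^j$. The odd terms of \eqref{taylor} cancel in the average
\[
\tfrac12F(\tau^2u)+\tfrac12F(-\tau^2u)-F(0)\le-\tfrac12\alpha4^j\tau^4+O(\tau^6).
\]
Since $4^j\ge(j+1)^2$, \eqref{goal} holds for small $\tau$.

In the other two cases $h_j^THh_j>-\alpha E_j$. Then \eqref{dec} gives $|b_j^TPh_j|\ge\frac\alpha2\max\{E_j,h_j^THh_j\}\ge\frac\alpha4n_j^2$, and so
\begin{equation}\label{slope}
|b_j^TPw_j|\ge\tfrac\alpha4\,4^{-j}\tau .
\end{equation}

\emph{Case 2: $j=0$.} Choose $w=\pm w_0$ with $\nabla F(0)^Tw\le-\alpha\tau/5$. The cubic term of \eqref{taylor} cancels in the average
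\[
\tfrac89F(\tau^2w)+\tfrac19F(-2\tau^2w)-F(0)\le-\tfrac{2}{15}\alpha\tau^3+\tfrac43\tau^4+O(\tau^6).
\]
Again \eqref{goal} holds for small $\tau$.

\emph{Case 3: $j\ge1$.} The earlier stages are solved, so $h_i=n_iw_i$ with $n_i=O(4^{-i}\tau)$ for $i<j$. Choose $i<j$ to maximize $\omega:=|\Gamma[w_i,w_{j-1},w_j]|$. Expanding $d_{j-1}$ in \eqref{bj} gives
\[
|b_j^TPw_j|=O\big(4^{-j}\tau^2(1+\omega)\big).
\]
Comparison with \eqref{slope} shows that $1/\tau=O(1+\omega)$.

Put $t:=R/3\ge1$ and consider the points $t(\xi_1w_i+\xi_2w_{j-1}+\xi_3w_j)$ of $\mathcal T_j$. Average over the four sign vectors $\xi$ for which $\xi_1\xi_2\xi_3\,\Gamma[w_i,w_{j-1},w_j]=-\omega$. Each sign has mean zero, and so has each product of two different signs. In \eqref{taylor}, this removes the linear term, the mixed quadratic terms and every cubic monomial other than $\xi_1\xi_2\xi_3$. By \eqref{sizes}, the mean of $F-F(0)$ is at most
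\[
3t^2-\omega t^3+O(t^3).
\]
For small $\tau$ this is at most $-t^3$. Since $j\le R$, \eqref{goal} follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmmain}
Let (A1)--(A4) hold, where the Lipschitz condition in (A3) may be replaced by \eqref{weak}. Let $\eps$ satisfy \eqref{small}. Then Algorithm~\ref{Alg2} returns an $\eps$-KKT point and its multiplier after
\[
O(\bar\Delta)\ \text{evaluations},\qquad O(\bar\Delta\sqrt\kappa)\ \text{Hessian products},\qquad O(\chi\bar\Delta\sqrt\kappa)\ \text{Jacobian products}.
\]
These are the bounds \eqref{three}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thmfeas} and Lemma~\ref{lemsweep}, the algorithm returns an $\eps$-KKT point within $O(\bar\Delta)$ iterations.

Stage $j$ uses Lemma~\ref{lemacc} $O(j+1)$ times, so an iteration that ends at stage $j$ makes $O((j+1)^2)$ evaluations. Unless it is the last one, it lowers $f$ by at least $\tau^5(j+1)^2$. The total number of evaluations is therefore $O(\bar\Delta+R^2)=O(\bar\Delta)$.

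By Lemma~\ref{lemhor}, the horizontal steps of one iteration use $O(\sum_j2^{-j}\sqrt\kappa)=O(\sqrt\kappa)$ Hessian products and $O(\chi\sqrt\kappa)$ Jacobian products. The accurate operations add $O(\log^2\kappa)$ and $O(\chi\log^3\kappa)$ products, respectively. These are within the same bounds.
\end{proof}

For example, suppose that the first and second derivatives of $f$ and $c$ are bounded by $1$, and that the second derivatives are $1$-Lipschitz. Then one may take $L_1=L_2=2/\sigma$ and $\chi=K=1/\sigma$. For small $\eps$ the three counts are $O(\Delta\sigma^{-1/2}\eps^{-3/2})$, $O(\Delta\sigma^{-3/4}\eps^{-7/4})$ and $O(\Delta(\sigma\eps)^{-7/4})$. With $L_2+L_1K$ in place of $L_2$, the powers of $1/\sigma$ would be $1$, $1$ and $2$.

For smoother data the exponents of $\eps$ improve as well.

\begin{corollary}\label{cor}
Let (A1) and (A2) hold. Suppose that $f$ and $c$ have bounded second and third derivatives, and that the third derivatives are Lipschitz. Choose $L_1,K>0$ so that $\|B_*\|\le L_1$, (A4) holds, and \eqref{weak} holds with $L_2=0$. For sufficiently small $\eps$, Algorithm~\ref{Alg2} run with $L_2:=(L_1K^2)^{2/3}\eps^{1/3}\log(1/\eps)$ finds an $\eps$-KKT point with
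\[
O\big(\Delta(L_1K^2)^{1/3}\eps^{-4/3}\log^{1/2}(1/\eps)\big)
\quad\text{and}\quad
O\big(\Delta(L_1^2K)^{1/3}\eps^{-5/3}\log^{1/4}(1/\eps)\big)
\]
evaluations and Hessian products, respectively. The number of Jacobian products obeys $\chi$ times the second bound.
\end{corollary}

\begin{proof}
Such $L_1$ and $K$ exist because $\|s_*(x)\|\le G/\sigma$ on $\cS$; take for $\Gamma_0$ the third derivative of $L(\cdot,s_*(x))$ at $x$. Then \eqref{weak} holds for every $L_2>0$. For the stated choice, $\kappa\bar K^2=\log^{-3/2}(1/\eps)$. Up to constants and logarithms, $\kappa$, $\bar\Delta$, $\bar G$ and $1/\bar\eps$ are $\eps^{-2/3}$, $\eps^{-4/3}$, $\eps^{-1}$ and $\eps^{-2/3}$. Hence \eqref{small} holds for small $\eps$, and Theorem~\ref{thmmain} applies.
\end{proof}

Without constraints, the exponent $4/3$ is attained in \cite{Birgin} by evaluating third derivatives, and the exponent $5/3$ is attained in \cite{Guilty}.

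\section{Lower bounds}\label{sec4}

We now show that Theorem~\ref{thmmain} is sharp. The example is a chain of gates in the manner of \cite{CDHS}. As in \cite{Zhang}, each gate switches on a bounded force in a fixed quadratic block. Each block is spread over a path by linear constraints, as in \cite{Scaman,Salim}. Random rotations are revealed query by query, as in \cite{CDHS,DEM}.

Fix positive integers $T,\mu,\nu$ and put $m:=3\mu$. A \emph{block} is the space $\R^{3\nu}\otimes\R^m$, whose entries are indexed by a \emph{node} and a \emph{position}. Split the Laplacian of the path on $m$ positions as $A_1+A_2$, where $A_1$ contains the edges $(k,k+1)$ with $k$ odd and $A_2$ those with $k$ even. Let $\Pi_1$ and $\Pi_2$ project onto the first and the last $\nu$ nodes. Let $Z$ be the edge-node incidence matrix of the path on $3\nu$ nodes.

Let $\R^d$ be the sum of $T$ blocks. Let $M$ and $J_0$ be block diagonal, with blocks
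\[
I+3m^2(\Pi_1\otimes A_1+\Pi_2\otimes A_2)\qquad\text{and}\qquad Z\otimes I .
\]
Then $I\preceq M\preceq(1+6m^2)I$. The singular values of $J_0$ are $2\sin(k\pi/(6\nu))$ for $0<k<3\nu$, so its condition number is at most $3\nu$. Its null space consists of the vectors that do not depend on the node. The compression $\bar M$ of $M$ to this null space is $I+m^2(A_1+A_2)$ in each block. Let $a_i$ and $b_i$ be the normalized indicator vectors of the first and the last $\mu$ positions of block $i$, taken over all nodes.

Fix smooth nonnegative functions $\phi,\psi,\omega$ on $\R$ with compactly supported derivatives, such that
\begin{itemize}
\item $\phi$ is nondecreasing and $\phi'=1$ on $[-1,1]$;
\item $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,\frac1{40}]$ and $\psi=1$ on $[\frac1{20},\infty)$;
\item $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[4,\infty)$.
\end{itemize}
Put
\[
\Phi(x):=-\phi(a_1^Tx)-\sum_{i=2}^T\psi(b_{i-1}^Tx)\,\phi(a_i^Tx).
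\]
The variable of our problem is a matrix $X\in\R^{d\times N}$ with the Frobenius norm, and the starting point is $0$. With $e_1$ the first unit vector of $\R^N$, the problem is
\begin{equation}\label{hard}
{\rm minimize}\ \ f_0(X):=\tfrac12\langle X,MX\rangle+\omega(\|X\|^2/R_0^2)\,\Phi(Xe_1)\qquad\text{subject to}\ \ J_0X=0.
\end{equation}
Here $R_0$ is a large absolute multiple of $T+m^2$.

The terms of $\Phi$ depend on disjoint sets of orthonormal coordinates. Hence $\Phi=O(T)$ and $\nabla\Phi=O(\sqrt T)$, while its second and third derivatives are $O(1)$. The $k$th derivative of the cutoff factor is $O(R_0^{-k})$ for $k\le3$. So, for an absolute constant $C_*$,
\begin{equation}\label{hardconst}
\|\nabla^2f_0\|\le6m^2+C_*,\qquad \|\nabla^3f_0\|\le C_*,\qquad f_0(0)-\inf f_0\le C_*T,
\end{equation}
where the infimum is over the whole space. Let $P$ and $Q$ now refer to the constraints of \eqref{hard}. We first show that all gates are open at an approximate KKT point.

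\begin{lemma}\label{lemgate}
If $\|P\nabla f_0(X)\|\le\frac1{40}$ and $\|M\|^{1/2}\|QX\|\le\frac1{40}$, then $\|X\|<R_0$ and $b_T^TXe_1\ge\frac1{20}$.
\end{lemma}

\begin{proof}
Since $\bar M\succeq I$, the hypotheses give $\|X\|=O(\sqrt T+m^2)$. Thus $\|X\|<R_0$ and the cutoff is inactive.

The matrix $I+m^2(A_1+A_2)$ is a symmetric M-matrix with unit row sums. Each column $u$ of its inverse is therefore nonnegative and sums to $1$. Adding the first $k$ equations for $u$ shows that $|u_{k+1}-u_k|\le m^{-2}$. Every entry of $u$ is then at least $\frac1m-\frac{m-1}{2m^2}\ge\frac1{2m}$. Hence
\[
\tfrac16\le e^T\bar M^{-1}e'\le1\qquad\text{for } e,e'\in\{a_i,b_i\}.
\]

Put $x:=Xe_1$, and suppose that $i=1$ or $b_{i-1}^Tx\ge\frac1{20}$. The part of $-\nabla\Phi(x)$ in block $i$ is $t_1a_i+t_2b_i$, where $t_1=\phi'(a_i^Tx)\ge0$ and $t_2\ge0$. For $e\in\{a_i,b_i\}$, the null-space vector $u:=\bar M^{-1}e$ has $\|u\|\le1$ and $u^TMu\le1$. Taking its inner product with $Mx+\nabla\Phi(x)$ gives
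\[
\big|e^Tx-e^T\bar M^{-1}(t_1a_i+t_2b_i)\big|\le\tfrac1{40}+\|M\|^{1/2}\|QX\|\le\tfrac1{20}.
\]
If $b_i^Tx<\frac1{20}$, the choice $e=b_i$ gives $t_1+t_2<\frac35$. The choice $e=a_i$ then gives $|a_i^Tx|\le1$, so $t_1=1$, which is impossible. The lemma follows by induction on $i$.
\end{proof}

We now present \eqref{hard} to the algorithm with objective $f_0(Ux)$ and constraints $V^T(J_0\,Ux)=0$. Here $U$ and $V$ are independent, uniformly random orthogonal maps of the variable space and the constraint space.

\begin{lemma}\label{leminfo}
Suppose that a possibly randomized algorithm makes at most $N_e$ evaluations, $N_B$ Hessian products and $N_J$ Jacobian products, where these numbers do not depend on $N$. For large $N$, the following holds with probability at least $\frac34$. If the image $X$ of its output under $U$ satisfies $\|X\|<R_0$ and $b_T^TXe_1\ge\frac1{20}$, then
\begin{equation}\label{counts}
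N_e\ge T-1,\qquad N_e+N_B\ge T\mu,\qquad N_J\ge T\mu\nu .
\end{equation}
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and reveal $U$ and $V$ only as they are needed. At any time $U$ is known on a subspace, and it is conditionally a uniform isometry between the orthogonal complements of this subspace and of its image. When the algorithm submits a vector, the image of its new component has a uniform direction in the second complement. We generate this direction by projecting a fresh Gaussian matrix. When an answer is returned, we reveal its preimage. The map $V$ is treated in the same way. Thus the image of every submitted vector, including the output, lies in the span of the Gaussian matrices and of the images of earlier answers.

Draw all the Gaussian matrices in advance. Their total number of rows does not depend on $N$. Let $\zeta\in\R^N$ be the projection of $e_1$ onto the orthogonal complement of these rows. The expectation of $\|\zeta-e_1\|^2$ is at most the number of rows divided by $N$. For large $N$ we therefore have $\|\zeta-e_1\|\le1/(100R_0)$ with probability at least $\frac34$. Assume that this holds.

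Call $Y\zeta$ the \emph{shadow} of a matrix $Y$. Taking shadows annihilates the Gaussian matrices and commutes with $M$, $J_0$ and $J_0^T$. Let $\mathcal K\subseteq\R^d$ be the span of the shadows of the answers given so far in the variable space. Submitted vectors have shadows in $\mathcal K$, or in $J_0\mathcal K$ if they belong to the constraint space. Call block $i$ \emph{crossed} once a vector of $\mathcal K$ has a nonzero entry in it at a position above $2\mu$.

Suppose that a point $X$ is submitted while block $i$ is not crossed. Then $b_i^TX\zeta=0$, so either $\|X\|\ge2R_0$ or $|b_i^TXe_1|\le\frac1{50}$. In both cases the term $\psi(b_i^Tx)\phi(a_{i+1}^Tx)$ contributes nothing to the derivatives of $f_0$ at $X$. The shadow of a new answer is thus a linear combination of
\begin{itemize}
\item $a_1$ and vectors of $\mathcal K$;
\item a vector of $M\mathcal K$, if the query is an evaluation or a Hessian product;
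\item a vector of $J_0^TJ_0\mathcal K$, if the query is a product with the transposed Jacobian;
\item $b_i$ and $a_{i+1}$, for blocks $i$ crossed before the point of the query was evaluated.
\end{itemize}
The hypothesis on the output forces block $T$ to be crossed. By the list above, the blocks are crossed in order. A new evaluation is needed after block $i$ is crossed before block $i+1$ acquires a nonzero entry, so $N_e\ge T-1$.

Until block $i$ is crossed, $b_i$ is unavailable, and $a_i$ occupies only the positions up to $\mu$. Each of the positions $\mu+1,\dots,2\mu+1$ must be reached by a separate multiplication by $M$. Consecutive edges of the path of positions act on opposite thirds of the path of nodes. A multiplication by $J_0^TJ_0$ moves an entry by only one node, so at least $\nu$ of them lie between the first visits to two consecutive new positions. Summing over the blocks gives \eqref{counts}.
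\end{proof}

\begin{theorem}\label{thmlow}
There is an absolute constant $\gamma>0$ with the following property. Fix positive $\Delta,L_1,L_2,\sigma,K$, together with $\chi\ge3$ and $G\ge\sqrt{2L_1\Delta}$, and let $\eps$ be sufficiently small. Suppose that a possibly randomized algorithm makes at most $N_e$ evaluations, $N_B$ Hessian products and $N_J$ Jacobian products. Suppose also that it returns an $\eps$-KKT point with probability at least $\frac12$ on every linearly constrained problem, of any dimension, that satisfies (A1)--(A4) with these constants. Then
\[
N_e\ge\gamma\frac{\Delta L_2^{1/2}}{\eps^{3/2}},\qquad
N_e+N_B\ge\gamma\frac{\Delta L_1^{1/2}L_2^{1/4}}{\eps^{7/4}},\qquad
N_J\ge\gamma\chi\frac{\Delta L_1^{1/2}L_2^{1/4}}{\eps^{7/4}} .
\]
\end{theorem}

\begin{proof}
Put $r:=(40C_*\eps/L_2)^{1/2}$ and use the objective $40\eps r\,f_0(Ux/r)$. Let $\nu:=\lfloor\chi/3\rfloor$, and scale the constraints so that their smallest singular value is $\sigma$. Take the largest integers $T$ and $\mu$ with
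\[
40\eps rC_*T\le\Delta,\qquad 40\eps(6m^2+C_*)/r\le L_1 .
\]
For small $\eps$, the numbers $T$, $\mu$ and $\nu$ are within absolute factors of $\bar\Delta$, $\sqrt\kappa$ and $\chi$. By \eqref{hardconst}, Assumptions (A1)--(A4) hold. The gradient bound follows from $\|g\|^2\le2L_1(f-\inf f)$.

If $x$ is an $\eps$-KKT point, then $X:=Ux/r$ satisfies $\|P\nabla f_0(X)\|\le\frac1{40}$ and $\|QX\|\le\eps/(\sigma r)$. The quantity $\|M\|^{1/2}\eps/(\sigma r)$ tends to zero like $\eps^{1/4}$, so Lemma~\ref{lemgate} applies for small $\eps$. Success has probability at least $\frac12$, and the event in Lemma~\ref{leminfo} has probability at least $\frac34$. The two events intersect, so \eqref{counts} holds and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec5}

We have given a matrix-free composite-step algorithm for nonlinear equality constrained optimization. Under (A1)--(A4), with $\chi\ge3$ and at small tolerances, its three costs match dimension-independent lower bounds up to absolute constants. In this regime, regular nonlinear constraints cost no more than linear ones with the same constants. For given $L_1$ and $L_2$, the conditioning of the Jacobian is paid for only in Jacobian products, and there it is paid linearly.

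The results are theoretical. They assume exact arithmetic and known problem constants, they concern first-order points, and the absolute constants have not been optimized. It remains open to choose the parameters adaptively, as ARC does, and to find the sharp dependence on the curvature when $\eps$ is too large for \eqref{small}.

\end{document}
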